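# One Look at a Growing Tree: What Is the Attachment Rule?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the attachment function of a sublinear preferential attachment tree can be learned from one unlabeled, unrooted snapshot. Earlier snapshot estimators were known to converge at rate $1/\sqrt n$ only under additional conditions, and the best possible variance was unknown. We settle this problem for smooth, identifiable parametric families with $f(k)=O(k^\alpha)$, $\alpha<1$. We prove that the snapshot is locally asymptotically normal, identify its information matrix, and construct an estimator that attains the resulting lower bound. For concave attachment functions the estimator runs in polynomial time, because the likelihood is a sum of volumes of convex polytopes. Losing the order of arrival never changes the rate of estimation, but it strictly increases the optimal variance outside one exceptional direction. We also show that degree counts, on which the earlier guarantees rest, can fail to carry all the information in the snapshot.

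## 1 Introduction

Many networks grow one vertex at a time, and newcomers tend to link to vertices that are already well connected. The strength of this tendency is described by an attachment function $f$: a vertex of degree $k$ attracts the next link with weight $f(k)$. If the order of arrival was recorded, learning $f$ is a regular likelihood problem. Often there is no such record, and we see only the network as it stands.

The likelihood is then a sum over all the orders in which the network could have grown. In this paper we determine how much can be learned about $f$ from such a snapshot of a tree, and how to learn it.

### 1.1 Related Work

Preferential attachment was popularized in [1] and extended to nonlinear $f$ in [10]. Its local structure was described in [16] through branching processes. For affine $f$ the final degree counts are sufficient, and the estimation problem is well understood [5].

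For general sublinear $f$, Gao, van der Vaart, Castro and van der Hofstad [7] gave a consistent estimator based on degree counts; see also [15]. The closest work to ours is by Gao and van der Vaart [6]. They proved asymptotic normality of the maximum likelihood estimator when the history is observed. For a snapshot they proposed a pseudo-likelihood estimator. It is asymptotically normal under further conditions, which they verified for eventually constant $f$.

This leaves open whether the rate $1/\sqrt n$ is always attainable from a snapshot, and what the optimal variance is. Even the rate is delicate. In a general branching process, complex roots of the Malthusian equation can produce fluctuations of larger order than $\sqrt n$ [8].

A second line of work infers the past of a tree when the growth rule is known. Shah and Zaman [17] wrote the likelihood of a snapshot as a sum over permitted orderings, and counted these orderings when all are equally likely. Crane and Xu [3] developed this approach for affine attachment. For nonlinear $f$ the orderings have unequal weights. Cantwell, St-Onge and Young [2] estimate their sum by Monte Carlo. We know of no earlier polynomial-time guarantee for that task.

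### 1.2 Our Contributions

We first find the information content of a snapshot. Suppose the birth times of all old vertices and of their children were revealed. The remaining uncertainty would then split into independent pieces. We show that these extra data carry a vanishing fraction of the information as the age threshold grows. The proof uses the fact that the pieces are smaller copies of the whole tree. It needs no decay of correlations and no condition on complex roots.

Next we attain the bound. We obtain a $\sqrt n$-consistent estimate by projecting the oscillating modes out of a vector of simple counts. One likelihood step then makes it efficient. For concave $f$ we approximate the likelihood in polynomial time on every tree.

Finally, we characterize when the history is worth having. A perturbation of $f$ loses no information exactly when it is a linear combination of $f(k)$ and $k-2$.

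Several ingredients are classical. They include the missing information principle [13], the passage of local asymptotic normality to partial observations [11], and Le Cam's one-step method [12]. The link between orderings and volumes goes back to the order polytope [18].

### 1.3 Organization

Section 2 gives the model and the estimator. Section 3 studies the snapshot likelihood and its computation. Section 4 states the main results, and Section 5 proves them. Section 6 lists open questions. Two technical lemmas are proved in the appendices.

## 2 Attachment Function Estimator

We describe the model and then build the estimator in two stages. Throughout, $c$ and $C$ are positive constants that may change from line to line.

### 2.1 Growth Model

Start with a single edge. Given the tree on $i$ vertices, attach a new vertex to $v$ with probability $f_\theta(\deg v)/S_i$, where $S_i=\sum_v f_\theta(\deg v)$ is the total weight. We observe only $T_n$, the isomorphism class of the tree on $n$ vertices. (In [6] the process starts from one vertex with a loose edge.)

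The true parameter lies in a known compact subset $\Theta_0$ of an open set $\Theta\subset\mathbb R^d$. We assume the following on $\Theta$.

**(A1)** For some $\alpha\in[0,1)$ we have $0<f_\theta(k)\le Ck^\alpha$. The map $\theta\mapsto\log f_\theta(k)$ has continuous derivatives of orders one to three, bounded by $Ck^C$.

**(A2)** For $\theta\ne\theta'$ the ratio $f_\theta/f_{\theta'}$ is not constant. For $u\neq0$ the sequence $u\cdot\nabla\log f_\theta(k)$ is not constant.

The second condition reflects the fact that rescaling $f$ does not change the model. The standard example is $f_\theta(k)=k^\theta$. Monotonicity is not required. We drop $\theta$ from the notation when it is fixed.

For $\operatorname{Re}z>0$ put
$$q_k(z)=\prod_{j=1}^k\frac{f(j)}{z+f(j)},\qquad \rho(z)=\sum_{k\ge1}q_k(z).$$
On each half-plane $\operatorname{Re}z\ge\beta>0$, (A1) gives
$$|q_k(z)|\le C|z|^{-1}e^{-ck^{1-\alpha}}.\tag{1}$$
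Let $\lambda$ be the unique positive solution of $\rho(\lambda)=1$. Then $q_k=q_k(\lambda)$ is a probability distribution on $k\ge1$.

### 2.2 Estimator: Scores

Let $D_i$ be the degree of the vertex chosen when the tree has $i$ vertices. The score of the full history is the martingale
$$\Delta_n=\sum_{i=2}^{n-1}\big(\nabla\log f(D_i)-\nabla\log S_i\big).$$
Its limiting information per vertex is $I^H=\operatorname{Cov}_{k\sim q}(\nabla\log f(k))$. The score of the snapshot is
$$U_n=\nabla\log \mathbf P_\theta(T_n)=\mathbf E[\Delta_n\mid T_n].$$

### 2.3 Estimator: A First Estimate from Counts

A *pendant path of length $k$* is an oriented edge whose head side is a path of $k$ vertices starting at the head. Fix an integer $J$. Let $nF_n$ be the vector that lists

- the numbers of vertices of degree greater than $k$, for $1\le k\le J$;
- the numbers of pendant paths of length $k$, for $2\le k\le J$.

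Let $\xi_\theta(z)$ be the vector with the corresponding coordinates $q_k(z)$ and
$$b_k(z)=\frac{z\,f(1)^{k-1}}{\prod_{j=0}^{k-1}\big(z+f(1)+jf(2)\big)}.$$
We will see that $F_n\to\pi_\theta:=\xi_\theta(\lambda_\theta)$. The zeros of $1-\rho$ may slow this convergence, so we remove the directions associated with them.

Fix $\theta_0$. By (1), $1-\rho$ has finitely many zeros in each half-plane $\operatorname{Re}z\ge\beta>0$. Choose $\beta\in(0,\lambda/2)$ with no zero on the line $\operatorname{Re}z=\beta$. Let $p$ be the number of zeros to its right, counted with multiplicity. Enclose them in a rectangle $\Gamma$, symmetric about the real axis, whose left side lies on this line. By (1) and Rouché's theorem, the same $\beta,p,\Gamma$ work throughout a small closed ball $O$ around $\theta_0$. Define the real vectors
$$y_j(\theta)=\frac1{2\pi i}\oint_\Gamma\frac{z^j\,\xi_\theta(z)}{1-\rho_\theta(z)}\,dz,\qquad 0\le j<p.$$
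Let $\Pi_\theta$ be the orthogonal projection onto the complement of their span.

The principal parts of $x\cdot\xi/(1-\rho)$ inside $\Gamma$ add up to a proper rational function with denominator of degree $p$. This function is zero exactly when its first $p$ moments vanish. Hence $x$ is in the range of $\Pi_\theta$ exactly when $x\cdot\xi_\theta$ vanishes at all $p$ zeros, with multiplicity. In particular, $\Pi_\theta\pi_\theta=0$.

**Lemma 1.** *If $J$ is large enough and $O$ is small enough, then $\Pi_\theta$ is Lipschitz on $O$, and*
$$|\Pi_{\theta'}(\pi_\theta-\pi_{\theta'})|\ge c|\theta-\theta'|\qquad(\theta,\theta'\in O).$$

The proof is in Appendix B. Let $\tilde\theta_O$ minimize $|\Pi_{\theta'}F_n|$ over $\theta'\in O\cap n^{-1/2}\mathbb Z^d$.

To choose $O$, fix finitely many such balls whose concentric halves cover $\Theta_0$. Let $N_{>k}$ count the vertices of degree greater than $k$. Find a pilot value minimizing $\sum_k2^{-k}|N_{>k}/n-q_k|$ over a $1/n$-net of $\Theta_0$. Take a ball $O$ whose half contains the pilot, and set $\tilde\theta=\tilde\theta_O$.

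### 2.4 Estimator: One Likelihood Step

Put $\Lambda(x)=\log\mathbf P_{\tilde\theta+x/\sqrt n}(T_n)$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Define
$$\hat g_i=\tfrac12\big(\Lambda(\mathbf e_i)-\Lambda(-\mathbf e_i)\big),\qquad 
\hat I_{ij}=\Lambda(\mathbf e_i)+\Lambda(\mathbf e_j)-\Lambda(\mathbf e_i+\mathbf e_j)-\Lambda(0).$$
Our estimator is
$$\hat\theta=\tilde\theta+n^{-1/2}\hat I^{-1}\hat g,\tag{2}$$
with $\hat\theta=\tilde\theta$ if this is undefined. The values of $\Lambda$ may be computed with additive error $o_P(1)$.

## 3 Snapshot Likelihood: Properties & Algorithm

The estimator needs $O(d^2)$ values of the likelihood. This section shows how to compute them. It also introduces the quantity that will measure the lost information.

### 3.1 Snapshot Likelihood: Sum over Histories

Fix a representative of a tree $T$ on $n\ge3$ vertices. Following [17], consider the orderings $v_1,\dots,v_n$ of its vertices in which every initial segment is connected. We call these *histories*. Each realization of the growth process with shape $T$ corresponds to $|\operatorname{Aut}T|$ histories. Therefore
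$$\mathbf P(T)=\frac{\prod_v\prod_{j<\deg v}f(j)}{|\operatorname{Aut}T|}\sum_{\text{histories}}\ \prod_{i=2}^{n-1}\frac1{S_i}.\tag{3}$$
For affine $f$ the weight $S_i$ depends only on $i$, and the sum reduces to the count studied in [17]. In general $S_i$ depends on the history.

### 3.2 Snapshot Likelihood via Volumes

**Proposition 1.** *Let $f$ be positive and concave. A randomized algorithm computes $\mathbf P(T)$ within a factor $1\pm\varepsilon$, with probability at least $1-\varepsilon$. Its running time is polynomial in $n$, $1/\varepsilon$ and the bit length of $f(1),\dots,f(n)$.*

*Proof.* Root $T$ at an edge $e$. Give both endpoints a common age $a_0$. Give every other vertex an age $a_v$ between $0$ and the age of its parent. These age vectors form a convex cone in $\mathbb R^{n-1}$. Let $a_{v,(i)}$ be the $i$th largest age among the children of $v$, and put
$$Q(a)=\sum_v\Big(f(1)a_v+\sum_{i<\deg v}\big(f(i+1)-f(i)\big)a_{v,(i)}\Big).$$
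Let $K_e$ be the part of the cone on which $Q\le1$.

The number $Q(a)$ is the integral, over $y\ge0$, of the total weight of the tree formed by the vertices older than $y$. Sorting the ages gives a history that starts with $e$. On the part of the cone belonging to one history,
$$Q=\sum_{i=2}^nS_ix_i,$$
where $x_i=a_{v_i}-a_{v_{i+1}}$ and $a_{v_{n+1}}=0$. This change of variables preserves volume. The corresponding piece of $K_e$ is thus a simplex of volume $1/((n-1)!\prod_{i=2}^nS_i)$. The endpoints of $e$ can come in either order, so the sum in (3) equals
$$2\,(n-1)!\,S_n\sum_e\operatorname{Vol}(K_e).$$

The increments of $f$ are nonincreasing. By the rearrangement inequality, the inner sum in $Q$ is a maximum of linear functions, one for each ordering of the children. Hence $K_e$ is convex. Membership is decided by sorting.

Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $\{1,\dots,n\}$. Then $f_{\min}a_0\le Q(a)\le nf_{\max}a_0$. So $K_e$ lies in $[0,1/f_{\min}]^{n-1}$, and it contains an explicit ball of radius $1/(\operatorname{poly}(n)f_{\max})$.

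Dyer, Frieze and Kannan [4] give a fully polynomial randomized approximation scheme for the volume of a convex body specified by a membership oracle and inner and outer balls. Apply it to each $K_e$. Finally, $|\operatorname{Aut}T|$ is computable in polynomial time for trees. ∎

### 3.3 Continuous Time and Missing Information

Let every vertex of degree $k$ produce a child at rate $f(k)$, starting from one edge at time $0$. The successive trees have the law described in Section 2.1. Cutting the first edge in the middle gives two independent copies of a branching process $X_t$ with one ancestor.

Write $a_v$ for the age of $v$. The *cluster* of $v$ consists of $v$ and its descendants, with their ages. Its *shape* $\tau_v$ is the underlying unlabeled rooted tree. Degrees always include the edge to the parent, or the first edge in the case of an ancestor.

Let $m(t)=\mathbf E|X_t|$, and let $r(a)$ be the expected birth rate of a vertex of age $a$. The Laplace transform of $r$ is $\rho$. Put
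$$\Psi(x)=\int_x^\infty e^{-\lambda y}r(y)\,dy,\qquad \mu=\int_0^\infty\Psi(x)\,dx.$$

Fix a direction $u\in\mathbb R^d$, and set
$$h(k)=u\cdot\nabla\log f(k)-\sum_jq_j\,u\cdot\nabla\log f(j).$$
Let $d_v(x)$ be the degree of $v$ at age $x$. For a cluster, or for the whole tree, define the continuous-time score
$$M=\sum_v\Big(\sum_{j<\deg v}h(j)-\int_0^{a_v}(fh)(d_v(x))\,dx\Big).\tag{4}$$
The information hidden by the shape of a cluster of age $a$ is
$$w(a)=\mathbf E\operatorname{Var}\big(M(X_a)\mid\text{shape of }X_a\big).$$
Finally, put
$$V_L(u)=\int_0^L\lambda e^{-\lambda a}\,w(a)\,\Psi(L-a)\,da.\tag{5}$$

## 4 Main Results: Theory

All results in this section assume (A1) and (A2).

### 4.1 One Snapshot: The Information Bound

**Theorem 1.** *For every $\theta\in\Theta$, the matrix $\operatorname{Cov}(U_n)/n$ converges to a limit $I^S$, given by*
$$u^\top I^Su=u^\top I^Hu-\sup_LV_L(u)=u^\top I^Hu-\lim_{L\to\infty}V_L(u).$$
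*Under $\mathbf P_\theta$ we have $U_n/\sqrt n\Rightarrow N(0,I^S)$. Moreover, whenever $u_n\to u$,*
$$\log\frac{\mathbf P_{\theta+u_n/\sqrt n}(T_n)}{\mathbf P_\theta(T_n)}=\frac{u\cdot U_n}{\sqrt n}-\frac12u^\top I^Su+o_P(1).\tag{6}$$

The expansion (6) is local asymptotic normality. Once $I^S$ is known to be invertible, the convolution and local asymptotic minimax theorems [19, Section 3.11] apply at interior points of $\Theta_0$. They show that $N(0,(I^S)^{-1})$ is the best possible limit law for the scaled error of an estimator.

### 4.2 One Snapshot: Efficient Estimation

**Theorem 2.** *The matrix $I^S$ is positive definite. For every $\theta\in\Theta_0$, the estimator (2) satisfies*
$$\sqrt n(\hat\theta-\theta)=(I^S)^{-1}\frac{U_n}{\sqrt n}+o_P(1)\ \Rightarrow\ N\big(0,(I^S)^{-1}\big),$$
*and $\hat I\to I^S$ in probability. For a fixed family of concave functions that can be evaluated in polynomial time, $\hat\theta$ is computable in randomized polynomial time.*

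Thus the bound is attained, and $\hat I$ gives asymptotically exact confidence ellipsoids. The computational statement covers $f_\theta(k)=k^\theta$ for $0<\theta<1$.

### 4.3 Lost History: A Strict Cost

**Theorem 3.** *We have $u^\top I^Su=u^\top I^Hu$ if and only if the sequence $u\cdot\nabla f(k)$ is a linear combination of $f(k)$ and $k-2$. In particular, if $\nabla f(k)=o(k)$, then $I^H-I^S$ is positive definite.*

The exceptional direction arises because $\sum_v(\deg v-2)$ has the same value on every tree.

### 4.4 Degree Counts: Not Sufficient

**Theorem 4.** *Let $f_\theta(k)=k^\theta$, and let $\mathcal D_n$ be the degree counts of $T_n$. At $\theta=0$,*
$$\limsup_n\frac1n\operatorname{Var}\big(\mathbf E[U_n\mid\mathcal D_n]\big)<I^S.$$

The variance on the left is the Fisher information of the degree counts. So, for distinguishing uniform from weakly preferential attachment, the shape carries strictly more information per vertex than the degrees.

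## 5 Proofs

### 5.1 Preliminaries

We use the following limit theorems for general branching processes [14, 9]; see [16] for this setting. They hold for a non-lattice process that cannot die out, provided two conditions are met. First, $\rho(\beta)<\infty$ for some $\beta<\lambda$. Second, $\sum_ke^{-\lambda\sigma_k}$ is square integrable, where $\sigma_k$ is a vertex's age at the birth of its $k$th child. Since $\mathbf Ee^{-z\sigma_k}=q_k(z)$, both follow from (1).

**(B1)** We have $e^{-\lambda t}m(t)\to1/(\lambda\mu)$. Also $e^{-\lambda t}|X_t|$ converges almost surely and in $L^1$ to a strictly positive limit.

**(B2)** Let $\chi\ge0$ be a function of a cluster such that $a\mapsto\chi(X_a)$ is càdlàg and $\mathbf E\sup_ae^{-\beta a}\chi(X_a)<\infty$ for some $\beta\in(0,\lambda)$. Then the average of $\chi$ over the clusters of all vertices of $X_t$ converges almost surely to $\int_0^\infty\lambda e^{-\lambda a}\mathbf E\chi(X_a)\,da$.

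Let $\zeta_n$ be the birth time of vertex $n+1$, and put $\ell_n=(\log n)/\lambda$. A superscript $(n)$ means evaluation just before $\zeta_n$, when the tree is $T_n$. The following estimates are proved in Appendix A.

**Lemma 2.**

*(a) We have $\Delta_n/\sqrt n\Rightarrow N(0,I^H)$ and $\operatorname{Cov}(\Delta_n)/n\to I^H$. The likelihood ratio of the history satisfies (6) with $\Delta_n,I^H$ in place of $U_n,I^S$.*

*(b) We have $\mathbf E(M^{(n)}-u\cdot\Delta_n)^2=o(n)$ and $\mathbf E(M^{(n)})^4\le Cn^2$.*

*(c) Locally uniformly in $\theta$, we have $m(t)\le Ce^{\lambda t}$ and $\mathbf E|X_t|^2\le Ce^{2\lambda t}$, and $\zeta_n-\ell_n$ is tight.*

We also need a conditional independence property.

**Lemma 3.** *Observe the process at a fixed time or just before $\zeta_n$. Select disjoint clusters by a rule that is unaffected when a selected cluster is replaced by another with the same root age and degree counts. Condition on everything outside these clusters, and on their root ages and degree counts. Then the clusters are independent, and each has the law of $X_{a_v}$ given its degree counts. The same holds if we condition on their shapes instead.*

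*Proof.* Order siblings by birth. At time $t$, the density of the genealogy and the ages is
$$\prod_v\Big(\prod_{j<\deg v}f(j)\Big)\exp\Big(-\int_0^{a_v}f(d_v(x))\,dx\Big).$$
Just before $\zeta_n$, the time $t$ is an additional variable, and there is an additional factor $S_n\mathbf 1\{\text{size}=n\}$. This factor depends on a cluster only through its degree counts. The factors belonging to the vertices of one cluster form the density of $X_{a_v}$. The remaining factors involve that cluster only through its root age. ∎

### 5.2 Proof of Theorem 1

Fix $u$ and write $V_L=V_L(u)$. Call a vertex *old* if its age is at least $L$. The *frontier* consists of the vertices that are not old but have an old parent. Before time $L$, it consists of the two ancestors.

Let $\mathcal G_L$ reveal the old and frontier vertices, their genealogy and ages, and the shapes of the frontier clusters. It determines the whole tree together with its first edge. By Lemma 3,
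$$R_L:=M-\mathbf E[M\mid\mathcal G_L]=\sum_{v\in\text{frontier}}\big(M_v-\mathbf E[M_v\mid\tau_v,a_v]\big),$$
where $M_v$ is the score of the cluster of $v$. The terms are conditionally independent. Put $B_L=M-R_L$.

*Step 1: the frontier sum is Gaussian.* Let $\nu_2(\tau,a)$ and $\nu_4(\tau,a)$ be the second and fourth central moments of $M(X_a)$ given the shape $\tau$. They are continuous in $a$, and bounded by $C_L|\tau|^C$ for $a\le L$.

Apply (B2) to the function that assigns to an old vertex the sum of $\nu_2$, or of $\nu_4$, over its frontier children. The required supremum has mean at most $C_L\rho(\beta)\mathbf E|X_L|^C$. This is finite because $|X_t|$ is dominated by a Yule process. For $\nu_2$ the limit is
$$\int_L^\infty\lambda e^{-\lambda b}\int_0^Lw(a)\,r(b-a)\,da\,db=V_L.$$
Thus $\operatorname{Var}(M^{(n)}\mid\mathcal G_L)/n\to V_L$ almost surely, and the sum of the fourth moments is $O(n)$. By Lyapunov's theorem, the conditional law of $R_L^{(n)}/\sqrt n$ given $\mathcal G_L$ converges to $N(0,V_L)$. Lemma 2(b) gives uniform integrability, so
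$$\mathbf E(R_L^{(n)})^2/n\to V_L\le u^\top I^Hu.\tag{7}$$

*Step 2: the tree is compared with its own clusters.* At a fixed time $t$, let $\gamma_t(T,e)$ be the conditional mean of $M$ given the shape of the tree rooted at its oriented first edge $e$. The two halves are independent. Orthogonality therefore gives
$$2w(t)=\mathbf ER_L(t)^2+\mathbf E\big(B_L(t)-\gamma_t\big)^2.\tag{8}$$
By Step 1, (B1) and Fatou's lemma,
$$\liminf_te^{-\lambda t}\,\mathbf ER_L(t)^2\ge2V_L/(\lambda\mu).\tag{9}$$
Put $\omega(t)=\lambda\mu e^{-\lambda t}w(t)$ and $V=\liminf_t\omega(t)$. Then (8) and (9) give $V_L\le V$ for every $L$. On the other hand, (5) reads
$$V_L=\int_0^L\omega(L-x)\,\frac{\Psi(x)}\mu\,dx,\tag{10}$$
and $\Psi/\mu$ is a positive probability density. Fatou's lemma gives $\liminf_LV_L\ge V$. Hence
$$V=\sup_LV_L=\lim_LV_L,$$
which is finite by (7). We also have
$$\inf_{[t,t+1]}\omega\to V\qquad(t\to\infty).\tag{11}$$
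Indeed, suppose this infimum exceeded $V$ by a fixed amount along a sequence of times. Then (10) would give $V_{t+1}>V$ for large $t$ in that sequence.

*Step 3: the revealed data add little.* Relations (8), (9) and (11) show that $B_L$ is nearly a function of the rooted shape at suitable fixed times. The next lemma removes the knowledge of both the time and the root. We prove it after completing the theorem.

**Lemma 4.** *For all $\varepsilon,\delta\in(0,1)$ there is $L$ with the following property. For every large $n$ there are $j\in[n,(1+\varepsilon)n]$ and a function $\psi$ such that*
$$\mathbf E\big(B_L^{(j)}-\psi(T_j)\big)^2\le\delta n.$$

Let $w_n=\mathbf E\operatorname{Var}(u\cdot\Delta_n\mid T_n)$. The increment $\Delta_{n+1}-\Delta_n$ is a function of $(T_n,T_{n+1})$. Given $T_n$, the tree $T_{n+1}$ is independent of the history. Therefore
$$w_{n+1}\ge\mathbf E\operatorname{Var}(u\cdot\Delta_{n+1}\mid T_n,T_{n+1})=w_n.$$

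By Lemma 2(b), $w_n=\mathbf E\operatorname{Var}(M^{(n)}\mid T_n)+o(n)$. Hence (7) gives $\liminf w_n/n\ge V$. In the other direction, Lemma 4 gives
$$w_n\le w_j\le\mathbf E(R_L^{(j)})^2+\delta n+o(n)\le\big((1+\varepsilon)V+\delta+o(1)\big)n.$$
Thus $w_n/n\to V$. Since $\operatorname{Var}(u\cdot U_n)=\operatorname{Var}(u\cdot\Delta_n)-w_n$, the formula for $I^S$ follows. Polarization gives convergence of the matrices.

*Step 4: the likelihood ratio.* Put $Z_n=u\cdot U_n/\sqrt n$ and $Y_n=u\cdot(\Delta_n-U_n)/\sqrt n$. By orthogonality, Lemma 2(b), (7) and Step 3,
$$\mathbf E\big(Y_n-R_L^{(n)}/\sqrt n\big)^2\to V-V_L.$$
Use Step 1 and let $L\to\infty$. The conditional law of $Y_n$ given $T_n$ then converges in probability to $N(0,V)$, in the bounded Lipschitz metric. Consequently
$$\mathbf Ee^{is(Z_n+Y_n)}=e^{-s^2V/2}\,\mathbf Ee^{isZ_n}+o(1).$$
Lemma 2(a) now gives $Z_n\Rightarrow N(0,u^\top I^Su)$. As $u$ is arbitrary, $U_n/\sqrt n\Rightarrow N(0,I^S)$.

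Let $\mathcal L_n$ be the likelihood ratio of the history. The likelihood ratio of the snapshot is $\mathbf E[\mathcal L_n\mid T_n]$. By Lemma 2(a),
$$\mathcal L_n=\exp\big(Z_n+Y_n-\tfrac12u^\top I^Hu+o_P(1)\big).$$
These variables and their weak limit all have mean one, so they are uniformly integrable. For fixed $\kappa$, the functions $y\mapsto\kappa\wedge e^{z+y}$ are bounded and Lipschitz, uniformly in $z$. Hence
$$\mathbf E[\kappa\wedge\mathcal L_n\mid T_n]=\int\kappa\wedge e^{Z_n+y-u^\top I^Hu/2}\,dN(0,V)(y)+o_P(1).$$
Let $\kappa\to\infty$, using uniform integrability and the tightness of $Z_n$. We obtain
$$\mathbf E[\mathcal L_n\mid T_n]=\exp\big(Z_n-\tfrac12(u^\top I^Hu-V)\big)+o_P(1),$$
which gives (6). ∎

**Proof of Lemma 4.** The idea is to forget how the first $s$ vertices arrived. Fix a small $\eta>0$. We choose $s$, then $K$, then $L$.

*Choice of $s$.* Call an edge *balanced* if it maximizes the size of its smaller side. We claim that $s\ge3$ can be chosen so that, for all large $j$, all balanced edges of $T_j$ lie among the first $s$ vertices with probability at least $1-\eta$.

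By (B1), there is $b>0$ such that both sides of the first edge have at least $bj$ vertices with probability at least $1-\eta/3$. By Lemma 2(c), there is $K'$ such that $\zeta_j\le\ell_j+K'$ with probability at least $1-\eta/3$. Consider the vertices born after time $x_0$ whose clusters have at least $bj$ vertices at time $\ell_j+K'$. By the second moment bound, their expected number is at most
$$Cb^{-2}\int_{x_0}^\infty e^{2\lambda(K'-x)}\,m(dx).$$
This tends to zero as $x_0\to\infty$. The birth time of vertex $s$ tends to infinity with $s$, so the claim follows.

*Choice of $K$.* Let $\sigma$ be the birth time of vertex $s$, and put $A_n=[\ell_n-K,\ell_n+K]$. Choose $K$ so that
$$\mathbf P(\zeta_j-\sigma\notin A_n)\le\eta$$
for all large $n$ and all $j\in[n,2n]$. By (11), there are times $t_n\in[\ell_n+K+1,\ell_n+K+2]$ with $\omega(t_n)\to V$. By (8) and (9),
$$\limsup_n\frac1n\mathbf E\big(B_L(t_n)-\gamma_{t_n}\big)^2\le C_K(V-V_L).\tag{12}$$

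*Forgetting the beginning.* Label the first $s$ vertices in uniformly random order, and label later vertices in order of birth. Let $T(y)$ be the labeled, unrooted tree at time $\sigma+y$. Put
$$B(y)=B_L(\sigma+y)-M(\sigma).$$
For $y\ge L$ the first $s$ vertices are old. So the frontier clusters are determined by the path of $T(\cdot)$ up to $y$. The same is true of the increment of $M$ after $\sigma$, and therefore of $B(y)$.

Let $e$ be the oriented first edge. By the Markov property, the conditional law of $(e,\sigma)$ given the whole path $T(\cdot)$ depends only on $T(0)$. Every oriented edge of $T(0)$ starts some history. Given a history, $\sigma$ is a sum of $s-2$ independent exponential variables. There are finitely many possibilities for $T(0)$. The conditional density of $(e,\sigma)$ is therefore at least some $c_{s,K}>0$, for every $e$ in $T(0)$ and every $\sigma\in[1,2K+2]$.

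Let $\Phi(x)=\min(1,|x|/\sqrt n)$. Summing over the oriented edges of $T(0)$, define
$$D(y)=\sum_{e}\Phi\big(B(y)-\gamma_{t_n}(T(y),e)\big).$$
Substitute $y=t_n-\sigma$, and note that $y\in A_n$ implies $t_n-y\in[1,2K+2]$. For large $n$ we get
$$c_{s,K}\int_{A_n}\mathbf ED(y)\,dy\le\mathbf E\Phi\big(B_L(t_n)-\gamma_{t_n}\big)+\mathbf E\Phi(M(\sigma)).$$
The last term tends to zero. By (12),
$$\limsup_n\int_{A_n}\mathbf ED(y)\,dy\le C_{s,K}\sqrt{V-V_L}.\tag{13}$$

*From times to sizes.* While the tree has at most $2n$ vertices, births occur at rate at most $Cn$. The process $D$ is adapted and càdlàg on $A_n$. The compensator formula gives
$$\sum_{n\le j\le(1+\varepsilon)n}\mathbf E\Big[\mathbf 1\{\zeta_j-\sigma\in A_n\}\,D\big((\zeta_j-\sigma)-\big)\Big]\le Cn\int_{A_n}\mathbf ED(y)\,dy.$$
There are at least $\varepsilon n$ terms. By (13), we can choose $L$ so that for every large $n$ one of them is at most $\eta$. Fix that $j$.

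Define $\psi_0(T)=\gamma_{t_n}(T,e)$, where $e$ is a balanced oriented edge of $T$. Break ties using a fixed enumeration of rooted shapes. Then $\psi_0$ depends only on the unlabeled tree. Our three choices give
$$\mathbf E\Phi\big(B_L^{(j)}-\psi_0(T_j)\big)\le3\eta+o(1).$$
Finally, let $\psi$ be $\psi_0$ truncated at $\pm\kappa\sqrt n$, where $\kappa\ge1$. Lemma 2(b) and Jensen's inequality give $\mathbf E(B_L^{(j)})^4\le Cn^2$, with $C$ independent of $L$. Comparing both variables with the truncation of $B_L^{(j)}$ yields
$$\frac1n\mathbf E\big(B_L^{(j)}-\psi(T_j)\big)^2\le C\kappa^{-2}+8\kappa^2(3\eta+o(1)).$$
Take $\kappa=\eta^{-1/4}$ and $\eta$ small enough. ∎

### 5.3 Proof of Theorem 2

The main point is that the projection removes all large fluctuations. We again prove the lemma after the theorem.

**Lemma 5.** *For each $\theta\in O$ we have $F_n\to\pi_\theta$ almost surely. The laws of $\sqrt n\,\Pi_\theta F_n$ under $\mathbf P_\theta$ are tight, uniformly over $\theta\in O$.*

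*The first estimate.* Since $\Pi_\theta\pi_\theta=\Pi_{\theta'}\pi_{\theta'}=0$,
$$\Pi_{\theta'}F_n=\Pi_\theta F_n+(\Pi_{\theta'}-\Pi_\theta)(F_n-\pi_\theta)+\Pi_{\theta'}(\pi_\theta-\pi_{\theta'}).$$
Suppose $|F_n-\pi_\theta|$ is below a sufficiently small constant. Then Lemma 1 gives
$$|\Pi_{\theta'}F_n|\ge c|\theta'-\theta|-|\Pi_\theta F_n|.$$
Comparing the minimizer with a grid point nearest to $\theta$, we find
$$|\tilde\theta_O-\theta|\le C\big(|\Pi_\theta F_n|+n^{-1/2}\big).\tag{14}$$

With $q_0=1$, we have $f(k)/\lambda=q_k/(q_{k-1}-q_k)$. So $(q_k)$ determines $\theta$, by (A2). Also $N_{>k}/n\to q_k$ by (B2). Continuity and compactness now show that the pilot is consistent. The selected ball therefore contains $\theta$ with probability tending to one. By (14) and Lemma 5, $\tilde\theta-\theta=O_P(n^{-1/2})$.

*Positivity.* Suppose $u^\top I^Su=0$ for some $u\ne0$. Put $\theta_n=\theta+Au/\sqrt n$, where $A$ is fixed. By Theorem 1 the likelihood ratio tends to one. So the laws of $T_n$ under $\theta_n$ and $\theta$ merge in total variation. In particular, $F_n\to\pi_\theta$ in probability under both.

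Take $O$ centered at $\theta$. By (14) and the uniformity in Lemma 5, there is $A_0$, independent of $A$, with the following property. For large $n$, under either law, $\tilde\theta_O$ is within $A_0/\sqrt n$ of the true parameter with probability at least $3/4$. If $A|u|>2A_0$, these two events are disjoint. This contradicts the merging of the laws, so $I^S$ is positive definite.

*Efficiency.* Put $y=\sqrt n(\tilde\theta-\theta)$. This variable is tight, and on any bounded set it takes a bounded number of deterministic values. We may therefore apply (6) at $y$ and at $y+x$. For fixed $x$ this gives
$$\Lambda(x)-\Lambda(0)=x\cdot\big(U_n/\sqrt n-I^Sy\big)-\tfrac12x^\top I^Sx+o_P(1).$$
Hence $\hat I=I^S+o_P(1)$ and $\hat g=U_n/\sqrt n-I^Sy+o_P(1)$. Substitution in (2) proves the expansion.

*Running time.* The balls and contours are fixed with the family, and both searches involve polynomially many points. The argument above is unchanged if the two objective functions are computed to accuracy $1/n$. By (1), this takes polynomial time using series truncation, bisection and quadrature. Proposition 1 with $\varepsilon=1/n$ supplies the values of $\Lambda$. By (3), it suffices to know $f$ to relative accuracy $n^{-2}$. ∎

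**Proof of Lemma 5.** Consider the indicators that a cluster has root degree greater than $k$, and that it is a path of $k\ge2$ vertices starting at its root. A path of $j+1$ vertices has total weight $f(1)+jf(2)$, and it is extended at rate $f(1)$. The means of the two indicators, as functions of age, therefore have Laplace transforms $q_k(z)/z$ and $b_k(z)/z$.

Their sums over all vertices agree with $nF_n$ up to $O(1)$. The only discrepancy comes from pendant paths that contain the first edge. So (B2) gives $F_n\to\pi_\theta$.

Let $x$ be a unit vector in the range of $\Pi_\theta$, and let $\varphi$ be the corresponding combination of indicators. Let $\mathcal A$ be the generator of the shape of $X_t$. It acts on the indicators by
$$\mathcal A\mathbf 1_{\deg>k}=f(k)\mathbf 1_{\deg=k},$$
$$\mathcal A\mathbf 1_{\text{path }k}=f(1)\mathbf 1_{\text{path }k-1}-\big(f(1)+(k-1)f(2)\big)\mathbf 1_{\text{path }k}.$$
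Thus $\varphi$ and $\mathcal A\varphi$ are bounded, and they depend only on the offspring of the first $J$ generations. Since $\varphi$ vanishes on a single vertex, their means have Laplace transforms $x\cdot\xi(z)/z$ and $x\cdot\xi(z)$. Both transforms are $O(1/|z|)$ on $\operatorname{Re}z\ge\beta$. Both vanish at the zeros of $1-\rho$ there, with multiplicity.

Let $\phi$ be either $\varphi$ or $\mathcal A\varphi$. Put
$$\Sigma_\phi(t)=\sum_{v\in X_t}\phi(\tau_v),\qquad G(t)=\mathbf E\Sigma_\phi(t),\qquad g(t)=\mathbf E\phi(X_t).$$
Decomposing at the ancestor gives $G=g+r*G$. The continuous function $G-g$ thus has Laplace transform $\hat g\rho/(1-\rho)$, where $\hat g$ here denotes the transform of $g$. This has no poles in $\operatorname{Re}z\ge\beta$, and it is $O(|z|^{-2})$. Moving the inversion contour to $\operatorname{Re}z=\beta$ gives $|G(t)|\le Ce^{\beta t}$.

The variance inequality (15) of Appendix A, Lemma 2(c) and $2\beta<\lambda$ now give
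$$\mathbf E\Sigma_\phi(t)^2\le Ce^{2\beta t}+C\int_{[0,t]}e^{2\beta(t-y)}\,m(dy)\le Ce^{\lambda t}.$$
The process $\Sigma_\varphi(t)-\int_0^t\Sigma_{\mathcal A\varphi}(y)\,dy$ is a martingale. Its jumps are bounded and occur only at births. The inequalities of Doob and Minkowski therefore yield
$$\mathbf E\sup_{y\le t}\Sigma_\varphi(y)^2\le Ce^{\lambda t}.$$
All constants are uniform on $O$. Apply this bound to both halves of the tree at $t=\ell_n+K$, and use the tightness of $\zeta_n-\ell_n$. Letting $x$ run through an orthonormal basis of the range of $\Pi_\theta$ finishes the proof. ∎

### 5.4 Proof of Theorem 3

By Theorem 1 and (5), no information is lost in direction $u$ exactly when $w(a)=0$ for almost every $a$.

For a cluster shape $\tau$, put $H(\tau)=\sum_{v\in\tau}(fh)(\deg v)$. Suppose $X_a$ has passed through the shapes $\tau_1,\dots,\tau_j$, spending times $x_1,\dots,x_j$ in them. By (4),
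$$M(X_a)=(\text{a function of }\tau_j)-\sum_{i=1}^jx_iH(\tau_i).$$
Given the sequence of shapes, the times have a positive density on the simplex $\sum_ix_i=a$. Every possible sequence has positive probability. Hence, for $a>0$, we have $w(a)=0$ exactly when adding a leaf never changes $H$. This means
$$(fh)(k+1)-(fh)(k)+(fh)(1)=0\qquad(k\ge1).$$
Equivalently, $(fh)(k)$ is a multiple of $k-2$. This implies that $u\cdot\nabla f$ has the stated form.

Conversely, let $u\cdot\nabla f(k)=c_1f(k)+c_2(k-2)$ with real $c_1,c_2$. Since
$$\sum_kq_k\frac{k-2}{f(k)}=\frac1\lambda\sum_k(q_{k-1}-q_k)(k-2)=0,$$
the centered function $h$ satisfies $(fh)(k)=c_2(k-2)$. So no information is lost.

Finally, if $\nabla f(k)=o(k)$, then $c_2=0$. Then (A2) forces $u=0$. ∎

### 5.5 Proof of Theorem 4

Here $f\equiv1$, and $h(k)$ is $\log k$ minus a constant. Select all clusters with four vertices and degrees $1,1,2,3$. They are disjoint, and they have one of two shapes. In $\tau$, the root has one child, which has two children. In $\tau'$, the root has two children, one of which has a child.

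Condition as in Lemma 3. Each selected cluster has four equally likely growth sequences, independent of its holding times. One sequence leads to $\tau$, through the three-vertex path. Three lead to $\tau'$: one through the path, and two through the tree whose root has two children.

Let $\varphi=3\cdot\mathbf 1_\tau-\mathbf 1_{\tau'}$, and let $N_n$ be the sum of $\varphi$ over the selected clusters. The terms are conditionally independent and centered. The conditioning determines $\mathcal D_n$. Hence
$$\mathbf E[N_n\mid\mathcal D_n]=0,\qquad\mathbf EN_n^2\le Cn.$$

The four sequences contribute differently to $M$ only while the cluster has three vertices. Let $\bar x(a)>0$ be the expected length of this stage for a selected cluster of age $a$. The conditional covariance of $\varphi$ and the score of the cluster is
$$\tfrac12\bar x(a)\big(h(1)-2h(2)+h(3)\big)=\tfrac12\bar x(a)\log\tfrac34<0.$$
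By (B2) and Fatou's lemma, $|\mathbf E[N_nM^{(n)}]|\ge cn$ for large $n$.

Let $N_n'$ be the sum of $\varphi$ over the head sides of all oriented edges. It is a function of $T_n$. For $n>8$, at most one side of size four contains the first edge, so $|N_n'-N_n|\le3$. Lemma 2 now gives
$$\mathbf E\big[N_n'\,(U_n-\mathbf E[U_n\mid\mathcal D_n])\big]=\mathbf E[N_nM^{(n)}]+o(n).$$
By the Cauchy–Schwarz inequality, $\mathbf E\operatorname{Var}(U_n\mid\mathcal D_n)\ge cn$ for large $n$. Together with Theorem 1, this proves the claim. ∎

## 6 Conclusion and Future Work

We have determined the optimal asymptotic accuracy for learning a parametric sublinear attachment function from one unlabeled tree, and we have given an estimator that attains it. The rate is $1/\sqrt n$ wherever the roots of the Malthusian equation lie. The cost of losing the history is given by (5), and it is positive outside one exceptional direction.

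Several questions remain. Our polynomial-time guarantee requires concavity, and for other attachment functions we only have the finite sum (3). We have proved that degree counts are insufficient only at uniform attachment, although we expect this to be typical. It would also be useful to treat nonparametric families, and graphs in which each vertex arrives with several edges.

## Appendix A: Proof of Lemma 2

*Degree moments.* At least half the vertices of a tree have degree at most two. Hence $ci\le S_i\le Ci$. Let $W_i=\sum_{v}\exp(\delta(\deg v)^{1-\alpha})$ for the tree on $i$ vertices. Since $(k+1)^{1-\alpha}-k^{1-\alpha}\le k^{-\alpha}$, for small $\delta>0$ we have
$$\mathbf E[W_{i+1}-W_i\mid\text{past}]\le e^\delta+\frac{C\delta e^\delta W_i}{S_i}\le e^\delta+\frac{W_i}{2i}.$$
Induction gives $\mathbf EW_i\le2e^\delta i$. Thus every moment of $D_i$ is bounded uniformly in $i$. Also, the maximum degree of $T_n$ is $O_P((\log n)^{1/(1-\alpha)})$.

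By (B2), the fraction of vertices of degree $k$ tends to $q_{k-1}-q_k=\lambda q_k/f(k)$. Combine this with the moment bound. For every polynomially bounded $g$,
$$\mathbf E[g(D_i)\mid\text{past}]\to\sum_kq_kg(k)\quad\text{in }L^2.$$

*Part (a).* The conditional covariances of the increments of $\Delta_n$ converge to $I^H$. Their fourth moments are bounded. This gives convergence of the covariance, and the martingale central limit theorem applies.

The Hessian of the history log-likelihood is the negative of the sum of these conditional covariances, plus a martingale of order $O_P(\sqrt n)$. Near $\theta$, its third derivatives are at most $Cn$ times a fixed power of the maximum degree. Taylor's formula gives the required expansion.

*Part (b).* The time spent with $i$ vertices is $E_i/S_i$, where the $E_i$ are independent standard exponential variables, independent of the history. Put $\bar h_i=\mathbf E[h(D_i)\mid\text{past}]$. Then
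$$M^{(n)}-u\cdot\Delta_n=\sum_{i=2}^{n-1}(1-E_i)\bar h_i-E_n\bar h_n.$$
Since $h$ is centered under $q$, we have $\bar h_i\to0$ in $L^2$. This proves the first claim. Burkholder's inequality, applied to this sum and to $\Delta_n$, proves the second.

*A variance inequality.* Let $\phi$ be a bounded function of a cluster shape that depends only on the offspring of its first $J$ generations. Let $G(t)=\mathbf E\sum_{v\in X_t}\phi(\tau_v)$, and suppose $|G(t)|\le Ce^{\gamma t}$ with $\gamma>0$. We claim that
$$\operatorname{Var}\sum_{v\in X_t}\phi(\tau_v)\le C\int_{[0,t]}e^{2\gamma(t-y)}\,m(dy).\tag{15}$$
For each vertex present at time $t$, put
$$\eta_v=\phi(\tau_v)+\sum_{v'\text{ child of }v}G(a_{v'})-G(a_v).$$
These terms add up to $\sum_v\phi(\tau_v)-G(t)$.

By the renewal equation for $G$, the variable $\eta_v$ has mean zero given the reproduction processes of all vertices outside the cluster of $v$. So $\eta_v$ and $\eta_{v'}$ are uncorrelated unless one vertex is an ancestor of the other at distance less than $J$. Splitting the generations modulo $J$ bounds the variance by $J\,\mathbf E\sum_v\eta_v^2$. Moreover,
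$$\Big\|\sum_ke^{-\gamma\sigma_k}\Big\|_2\le\sum_kq_k(2\gamma)^{1/2}<\infty.$$
Hence $\mathbf E[\eta_v^2\mid a_v]\le Ce^{2\gamma a_v}$, and (15) follows.

*Part (c).* The measure $\mathcal R(dy)=e^{-\lambda y}m(dy)$ is the renewal measure of the density $e^{-\lambda y}r(y)$. Every unit interval has mass at most $\mathcal R([0,1])\le m(1)\le C$. This gives $m(t)\le Ce^{\lambda t}$. Then (15), with $\phi=1$ and $\gamma=\lambda$, gives $\mathbf E|X_t|^2\le Ce^{2\lambda t}$.

We also have $\int_{[0,t]}\Psi(t-y)\mathcal R(dy)=1$ and $\Psi(y)\le\min\{1,\rho(\lambda/2)e^{-\lambda y/2}\}$. So $\mathcal R([t-A,t])\ge1/2$ for some constant $A$, and therefore $m(t)\ge ce^{\lambda t}$. The Paley–Zygmund inequality yields
$$\mathbf P(|X_t|\ge ce^{\lambda t})\ge c'>0.$$
Apply this to the independent clusters of the first $k$ children of an ancestor. Whenever $ce^{\lambda(K-y)}>1$,
$$\mathbf P(\zeta_n>\ell_n+K)\le\mathbf P(\sigma_k>y)+(1-c')^k.$$
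Choosing $k$, then $y$, then $K$ makes the right side as small as we like. Markov's inequality gives $\mathbf P(\zeta_n\le\ell_n-K)\le Ce^{-\lambda K}$. All these constants are locally uniform in $\theta$. ∎

## Appendix B: Proof of Lemma 1

Work at $\theta_0$, and first regard $\xi$ and $\pi$ as infinite sequences. The zeros inside $\Gamma$ are the simple zero $z_0=\lambda$ and possibly further zeros $z_i$. Each further zero is nonreal and has real part less than $\lambda$. Indeed, $\rho$ is strictly decreasing on the positive axis, and $|\rho(z)|<\rho(\operatorname{Re}z)$ off that axis.

Suppose that, for some $u\in\mathbb C^d$ and complex coefficients $c_{il}$,
$$\sum_{i,l}c_{il}\,\xi^{(l)}(z_i)=u\cdot\nabla_\theta\pi_\theta,\tag{16}$$
where $l$ is less than the multiplicity of $z_i$. We show that $u$ and all $c_{il}$ vanish.

Take the path coordinates in (16) and divide by $b_k(\lambda)$. Differentiating the formula for $\log b_k$ shows that the right side is $Ak+O(\log k)$ for some constant $A$. By Gauss's product formula for the gamma function,
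$$\frac{b_k(z)}{b_k(\lambda)}=k^{(\lambda-z)/f(2)}\,C_k(z).$$
Here $C_k$ converges locally uniformly on $\operatorname{Re}z>0$ to an analytic function $C_\infty$ with no zeros. The $l$th derivative of this ratio is therefore
$$k^{(\lambda-z)/f(2)}\Big(-\frac{\log k}{f(2)}\Big)^l\big(C_\infty(z)+o(1)\big).$$

Suppose some $c_{il}$ with $i\ne0$ is nonzero. Among these terms take the largest $\gamma=(\lambda-\operatorname{Re}z_i)/f(2)>0$, and then the largest $l$. The left side equals
$$k^\gamma(\log k)^l\big(P(\log k)+o(1)\big),$$
where $P$ is a nonzero trigonometric polynomial with real frequencies and no constant term.

After division by $k^\gamma(\log k)^l$, the right side either converges or tends to infinity in modulus. Since $P$ is bounded, $P(\log k)$ must converge. The gaps of $\log k$ tend to zero, so $P(x)$ converges as $x\to\infty$. This is impossible for such a polynomial.

Only $c_{00}$ remains. The degree coordinates of (16) say that $u\cdot\nabla q_k=c_{00}q_k$. Summing over $k$ gives $c_{00}=0$. The identity $f(k)/\lambda=q_k/(q_{k-1}-q_k)$ then shows that $u\cdot\nabla\log f(k)$ is constant. Applying (A2) to the real and imaginary parts gives $u=0$.

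Finitely many linearly independent sequences remain independent after truncation at a large enough $J$. The $y_j(\theta_0)$ have the same complex span as the $\xi^{(l)}(z_i)$. For this $J$, the vectors $y_0,\dots,y_{p-1}$ and the $d$ partial derivatives of $\pi_\theta$ are thus linearly independent at $\theta_0$.

By (A1) and (1), the maps $y_j$ and $\pi$ are continuously differentiable in $\theta$. So $\Pi_\theta$ is continuously differentiable near $\theta_0$, and $\Pi_{\theta_0}$ composed with the derivative of $\pi$ at $\theta_0$ is injective. Shrinking $O$ gives both claims. ∎
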